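# Hidden Markov Random Fields with Interactions of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiding part of the state of a Markov random field can create interactions of infinite range. We ask whether these can be pair interactions or, more generally, interactions among a bounded number of sites. Suppose that a field on $\mathbb Z^d$ is a function of an $N$-state nearest-neighbor Markov random field, and is Gibbs for a shift-invariant summable potential whose terms involve at most $k$ sites. We show that it is itself Markov, with range at most $\kappa\log_2N$, where $\kappa$ depends only on $k$ and the size of the observed alphabet. Conversely, every stationary finite-state Gibbs field of finite range is exactly a hidden nearest-neighbor Gibbs field. In particular, no Ising model with shift-invariant summable couplings of infinite range is a finite-state hidden Markov field. We give consequences for estimation and for renormalization.

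## 1 Introduction

Let $X$ be a nearest-neighbor Markov random field on $\mathbb Z^d$, and let $Y_t=f(X_t)$. Künsch, Geman and Kehagias [12] proved that such hidden Markov fields, with finitely many hidden states, are weakly dense among finite-state stationary fields. They attribute much of the usefulness of these models to the complex and long-range interactions that $Y$ can have. For a Gibbs field, these two qualities are measured separately. The *range* of a potential is the largest diameter of an interacting set of sites, and its *order* is the largest number of sites in such a set.

**Example: Runs.** Take $d=1$ and three hidden states $0,a,b$. Forbid $a$ next to $b$, give each $b$ a weight $\lambda\in(0,1)$, and observe $Y_t=1_{[X_t\ne0]}$. A maximal run of $\ell$ ones then has weight $1+\lambda^\ell$. So $Y$ is Gibbs, with energy $-\log(1+\lambda^\ell)$ for each occurrence of $01^\ell0$, and it is not Markov of any finite range. Both the range and the order are infinite.

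**Example: Linear Filtering.** Let $X$ be a stationary Gaussian autoregression of first order with nonzero coefficient, and let $Y$ be $X$ plus Gaussian white noise. The reciprocal of the spectral density of $Y$ is not a trigonometric polynomial. Hence $Y$ has pair interactions of infinite range. Here the states are real numbers.

**Example: Long-Range Ising Models.** The simplest binary fields of infinite range have energy $-\sum c(t-s)y_sy_t$, where $c$ is summable and has infinite support. In one dimension, exponential couplings can be handled with a real-valued auxiliary Markov process, following Kac [10]. One might hope that suitably chosen couplings, perhaps in higher dimensions, need only a finite auxiliary state.

**Example: Block Spins.** Decimation, majority rule and their stochastic variants produce hidden Markov fields. Computations usually retain only a few terms of the renormalized potential. One would like to know whether the exact potential can consist of, say, two- and four-spin terms of unbounded range.

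These examples lead to one question. *Can finitely many hidden states produce interactions of infinite range but bounded order?*

For shift-invariant summable potentials the answer is no, in every dimension and for every order (§2). The hidden field may be nonstationary and may have forbidden configurations, and the potential may have a phase transition. In fact the range is at most a constant times the logarithm of the number of hidden states. With a converse, this determines exactly which stationary Gibbs fields of bounded order are hidden Markov.

Two simple tests cannot give this result. For exponentially decaying couplings, the mutual information between a cube and its exterior is of surface order, as it is for a hidden Markov field. For couplings given by a massive lattice Green function, even the matrix of couplings across the surface has rank of surface order. We work instead with the matrix of *Boltzmann weights* across the surface. For a potential of bounded order and infinite range, we show that its rank for a cube of side $L$ is at least $\exp(cL^{d-1}\log L)$.

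In §3 we show that such a field is not even a weak limit of hidden Markov fields with boundedly many states, and we prove a corresponding gap in relative entropy. We also answer the question about block spins.

**Related Work.** The bound on rank imposed by a hidden state is classical in one dimension (Gilbert [7]) and familiar for tensor networks (Verstraete et al. [14]). Huang [9] constructs tensor networks that approximate local properties under an entropic area law. Boyle and Petersen [2] survey the recognition of hidden Markov chains, and bound the memory of one that is already known to be Markov. Whether a hidden field is Gibbs at all has been studied at length; see van Enter, Fernández and Sokal [6] and Chazottes and Ugalde [3]. Bertoni and Renes [1] give information-theoretic conditions that exclude certain renormalized couplings. To our knowledge, it has not been shown before that bounded order forces finite range.

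The converse is the easier half and has close relatives. On finite graphs, Younes [15] and Montúfar and Rauh [13] reproduce higher-order interactions with hidden units, and De las Cuevas and Cubitt [4] simulate general spin systems on a lattice. Our construction inverts a nearly noiseless channel, in the spirit of Hajek and Berger [8]. It replaces the limit in Proposition 2.3.3 of [12] by an identity.

## 2 Representation

### 2.1 Notation and Preliminaries

Let $S=\mathbb Z^d$ with $d\ge1$, and $E=\{0,\dots,M-1\}$ with $M\ge2$. Distances and diameters are in the sup norm. For finite $A\subset S$, let $\delta A$ be the set of sites outside $A$ that are joined to $A$ by a lattice edge.

A field $X$ is a *nearest-neighbor Markov random field* if, for each finite $A$, the variables $X_A$ and $X_{A^c}$ are conditionally independent given $X_{\delta A}$. Write $\mathcal H_N$ for the set of laws on $E^S$ of fields $Y_t=f(X_t)$, where $X$ is such a field with at most $N$ states. As in [12], $\mathcal M_h\subset\bigcup_N\mathcal H_N$ is the class obtained by requiring $X$ to be stationary and Gibbs for a nearest-neighbor potential.

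All potentials $\Phi=\{\Phi_V\}$ are real-valued, shift-invariant and summable, meaning $\sum_{V\ni0}\|\Phi_V\|_\infty<\infty$. We say that $\Phi$ has *order at most $k$* if $\Phi_V=0$ for $|V|>k$. Its conditional probabilities $\Pi_A(\tau|\sigma)$ are positive and continuous in the boundary condition $\sigma$. Two potentials are *equivalent* if their conditional probabilities agree.

A *pattern* is a configuration $\omega\in E^S$ with finitely many nonzero entries. These entries form its support, whose size is $|\omega|$. Write $\alpha\le\omega$ if $\alpha$ is obtained by resetting some entries of $\omega$ to zero. Write $\alpha+\omega$ for the union of patterns with disjoint supports, and $\theta_t\omega$ for the translate by $t$. Every real function $P$ of patterns has a unique expansion
$$P(x)=\sum_{\omega\le x}\hat P(\omega),\qquad \hat P(\omega)=\sum_{\alpha\le\omega}(-1)^{|\omega|-|\alpha|}P(\alpha).$$
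It has *degree at most $k$* if $\hat P(\omega)=0$ for $|\omega|>k$.

Let $\Phi$ have order at most $k$, and set
$$H(x)=\sum_V\big(\Phi_V(x_V)-\Phi_V(0_V)\big),\qquad J=\hat H .$$
Only sets $V$ containing the support of $\omega$ contribute to $J(\omega)$. Thus $J$ is shift-invariant, vanishes for $|\omega|>k$, and satisfies
$$\sum_{\omega:\ \omega_0\ne0}|J(\omega)|\le(2M)^k\sum_{V\ni0}\|\Phi_V\|_\infty<\infty. \tag{1}$$
For patterns $\tau$ in $A$ and $\sigma$ outside $A$, we have, as functions of $\tau$,
$$\Pi_A(\tau|\sigma)\propto K_A(\tau,\sigma):=e^{-H(\tau+\sigma)}. \tag{2}$$

The numbers $J(\omega)$ form the usual vacuum potential. It is equivalent to $\Phi$, by (1), (2) and continuity. Define
$$r(\Phi)=\sup\{\operatorname{diam}(\operatorname{supp}\omega):J(\omega)\neq0\},$$
with $r(\Phi)=0$ if $J\equiv0$. Since the conditional probabilities determine $H$, this is the least range of a potential equivalent to $\Phi$.

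### 2.2 Statement of Result

For $k\ge2$ put
$$\kappa=\binom M2^2M^{k-2}.$$

**Theorem 2.2.1** *Let $\mu$ be a Gibbs measure on $E^S$ for a shift-invariant summable potential $\Phi$ of order at most $k$.*

*(a) If $\mu\in\mathcal H_N$, then $r(\Phi)\le\kappa\log_2N$.*

*(b) If $r(\Phi)<\infty$ and $\mu$ is stationary, then $\mu\in\mathcal M_h$.*

**Remarks.**

1. For binary pair interactions, (a) reads $r(\Phi)\le\log_2N$, and this is sharp. Take the Ising model in which only sites differing by $re_1$ are coupled, and let $X_t=(Y_t,Y_{t+e_1},\dots,Y_{t+(r-1)e_1})$. We do not know whether $\kappa$ must grow exponentially with $k$.

2. The first example of §1 shows that bounded order is needed. So is shift invariance. On the line, couple the endpoints of disjoint intervals of increasing length. Four hidden states then suffice to carry each left endpoint across its interval.

### 2.3 Proof

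We estimate the rank of $K_A$ from both sides. A hidden field limits it to $N^{|\delta A|}$. If the range is infinite, too many patterns in $A$ can be told apart from arbitrarily far away, and such patterns give independent rows. If the range is finite, the longest interactions give $K_A$ a triangular structure, from which the logarithmic bound follows. Four lemmas are stated where they are needed and proved at the end of the section.

For disjoint finite sets $A$ and $B$, let $\mu^{A,B}$ be the matrix with entries $\mu[Y_A=\tau,\,Y_B=\sigma]$. Put $\operatorname{rk}_A(\mu)=\max_B\operatorname{rank}\mu^{A,B}$.

**Proposition 2.3.1** *If $\mu\in\mathcal H_N$, then $\operatorname{rk}_A(\mu)\le N^{|\delta A|}$. If $\mu$ is Gibbs for $\Phi$, then $\operatorname{rank}K_A\le\operatorname{rk}_A(\mu)$.*

**Proof of Proposition 2.3.1.** The first statement follows from
$$\mu^{A,B}(\tau,\sigma)=\sum_bP[Y_A=\tau\mid X_{\delta A}=b]\;P[X_{\delta A}=b,\,Y_B=\sigma]. \tag{3}$$

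For the second, the column spaces of $\mu^{A,B}$ increase with $B$. Their union is therefore a subspace of dimension $\operatorname{rk}_A(\mu)$. It contains the vector $\mu[Y_A=\cdot\mid Y_B=\sigma_B]$, which is an average of $\Pi_A(\cdot|\sigma')$ over configurations $\sigma'$ that agree with $\sigma$ on $B$. Letting $B\uparrow A^c$ and using continuity, we see that it contains $\Pi_A(\cdot|\sigma)$. Now apply (2). q.e.d.

The main step is the next proposition.

**Proposition 2.3.2** *Suppose that $\Phi$ has bounded order and $r(\Phi)=\infty$. There is $c>0$ such that, for $A=[0,L)^d$ and all large $L$,*
$$\operatorname{rank}K_A\ge\exp(cL^{d-1}\log L).$$

**Proof of Proposition 2.3.2.** Call a function $g$ on patterns of size $m\ge1$ *negligible* if there is a finite $F\subset S$ such that $g(\omega)=0$ whenever the support of $\omega$ misses $F$. Negligible functions form a vector space, invariant under the shifts $(\theta_tg)(\omega)=g(\theta_{-t}\omega)$. For a pattern $\alpha\ne0$ define
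$$g_{\alpha,m}(\omega)=J(\alpha+\omega),\qquad|\omega|=m,$$
with value zero if the two supports meet. This function is summable by (1).

Some $g_{\alpha,m}$ is not negligible. To see this, take patterns with $J\ne0$ that contain the origin and have diameters tending to infinity. Along a subsequence they have constant size and converge coordinatewise to a pattern $\alpha\ne0$. Eventually they have the form $\alpha+\beta_n$, where the $\beta_n$ have a fixed size $m\geq 1$ and leave every finite set.

Fix the *largest* $m$ for which some $g_{\alpha,m}$ is not negligible. It exists because the order is bounded. Write $g_\alpha=g_{\alpha,m}$, and call $\alpha$ *active* if $g_\alpha$ is not negligible. Translates of active patterns are active, since $g_{\theta_t\alpha}=\theta_tg_\alpha$.

We claim that the diameters of active patterns are bounded by some $D$. Otherwise the same compactness argument gives active patterns $\alpha+\beta_n$, where $\alpha\ne0$ and the $\beta_n$ have a fixed size $m'\ge1$ and leave every finite set. By activity, we can choose $\omega_n$ of size $m$, supported outside $[-n,n]^d$ and off $\alpha+\beta_n$, with $J(\alpha+\beta_n+\omega_n)\ne0$. Then $g_{\alpha,m+m'}$ is not negligible, contrary to the choice of $m$.

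Now fix an active $\alpha$ of least size, supported in $[0,D]^d$. Put $g=g_\alpha$, $\ell=2D+1$, $n=\lfloor L/\ell\rfloor$ and $T=\{0,\dots,n-1\}^d$. For $s\subset T$, consider the following pattern in $A$:
$$\tau_s=\sum_{t\in s}\theta_{\ell t}\alpha.$$
Different copies of $\alpha$ are more than $D$ apart. By the minimality of $\alpha$, the active subpatterns of $\tau_s$ are exactly these copies.

For $\sigma$ outside $A$, put
$$P_s(\sigma)=H(\tau_s+\sigma)-H(\tau_s)-H(\sigma).$$
Then $P_s$ has bounded degree and $P_s(0)=0$. On patterns of size $m$ outside $A$,
$$\hat P_s=\sum_{0\ne\beta\le\tau_s}g_\beta=\sum_{t\in s}\theta_{\ell t}g+(\text{a negligible function}). \tag{4}$$
Two lemmas count the different sums in (4).

**Lemma 2.3.1** *Let $g$ be a summable function on patterns of size $m$ that is not negligible. For some coordinate $i$, the translates $\theta_tg$ with $t_i=0$ are linearly independent modulo negligible functions.*

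**Lemma 2.3.2** *A family of vectors in a real vector space that is made up of $n$ linearly independent families, each of size $h$, has at least $n^h$ distinct subset sums.*

Divide $T$ into $n$ layers according to the value of $t_i$. By the two lemmas, there are $n^{n^{d-1}}$ sets $s$ whose sums in (4) are distinct modulo negligible functions. For any two of them, $\hat P_s-\hat P_{s'}$ is nonzero on some pattern outside any given finite set. The same is then true of $P_s-P_{s'}$, so the next lemma applies to the functions $-P_s$.

**Lemma 2.3.3** *Let $P_1,\dots,P_p$ be real functions of bounded degree on the patterns outside $A$, with $P_i(0)=0$. Suppose that for all $i\neq j$ and all finite $F$, some pattern $\sigma$ outside $A\cup F$ has $P_i(\sigma)\ne P_j(\sigma)$. Then $e^{P_1},\dots,e^{P_p}$ are linearly independent.*

Since $K_A(\tau_s,\sigma)=e^{-H(\tau_s)}e^{-H(\sigma)}e^{-P_s(\sigma)}$, we conclude that $\operatorname{rank}K_A\ge n^{n^{d-1}}$. q.e.d.

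**Proposition 2.3.3** *Suppose that $\Phi$ has order at most $k$ and $r=r(\Phi)<\infty$. Then, with the supremum taken over boxes,*
$$\sup_A\frac{\log_2\operatorname{rank}K_A}{|\delta A|}\ge\frac r\kappa .$$

**Proof of Proposition 2.3.3.** We may assume that $r\ge1$ and that the diameter $r$ is attained in the first coordinate. Order $S$ lexicographically. The *span* of a pattern is its last site minus its first. Let $\omega^*$ have the largest span $v$ among patterns with $J\ne0$, so that $v_1=r$. Let $a$ and $a'$ be its first and last letters.

Take $A=[-3r,0)\times[0,L)^{d-1}$. We pair sites near two opposite faces of $A$ with sites outside $A$.

- List the sites $u\in A$ whose first coordinate lies in $[-r,0)$, in increasing order, and put $u'=u+v$.
- Continue with those whose first coordinate lies in $[-3r,-2r)$, in decreasing order, and put $u'=u-v$.

This gives distinct sites $u_1,\dots,u_n\in A$ and $u_1',\dots,u'_n\notin A$, where $n=2rL^{d-1}$. The two groups are more than $r$ apart. Together with the maximality of $v$, this implies
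$$J(\omega)\ne0,\quad u_i,u'_j\in\operatorname{supp}\omega\quad\Longrightarrow\quad j\le i. \tag{5}$$

Independently, give each of these $2n$ sites a uniformly chosen ordered pair of distinct letters. Give each other site within distance $r$ of them a uniformly chosen letter, and put zeros elsewhere. For $\xi,\eta\in\{0,1\}^n$, let $\xi_i$ select a letter from the pair at $u_i$, and let $\eta_i$ select one at $u_i'$. Call the resulting pattern $x$. The numbers $e^{-H(x)}$ form a $2^n\times2^n$ submatrix of $K_A$.

Terms of $H$ that involve no $u_i$, or no $u_j'$, only rescale columns or rows. Assign each other term to the least $i$ for which it involves $u_i$. By (5), the rescaled submatrix has the form
$$K(\xi,\eta)=\prod_{i=1}^nG_i(\eta_1,\dots,\eta_i;\,\xi_i,\dots,\xi_n),\qquad G_i>0. \tag{6}$$
Call $i$ *regular* at $(\xi,\eta)$ if the $2\times2$ matrix obtained by varying $\xi_i$ and $\eta_i$ in $G_i$ is invertible. Let $\rho(\xi,\eta)$ be the number of regular indices.

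**Lemma 2.3.4** *The rank of a matrix of the form (6) is at least the average of $2^{\rho(\xi,\eta)}$ over $\xi$ and $\eta$.*

Take $\xi$ and $\eta$ uniformly at random. By (5), every term that involves both $u_i$ and $u_i'$ was assigned to $i$. So $i$ is regular exactly when the mixed second difference of $H$ at these two sites is nonzero.

With probability $\binom M2^{-2}$, the earlier of the two sites has the pair $\{0,a\}$ and the later has $\{0,a'\}$. In that case let $\alpha$ be the pattern with letters $a,a'$ at these sites. The second difference is then
$$\pm\sum_{\beta\le x}J(\alpha+\beta),$$
where $\beta$ runs over patterns avoiding the two sites. This is a function of degree at most $k-2$ of independent uniform letters. It is not identically zero, because a translate of $\omega^*$ supplies a nonzero coefficient.

Such a function is nonzero with probability at least $M^{-(k-2)}$. Indeed, take a largest $\beta$ with nonzero coefficient and fix the letters outside its support. That coefficient is unchanged, so one of the at most $M^{k-2}$ remaining choices gives a nonzero value.

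It follows that $\mathbb E\rho\ge n/\kappa$. For some choice of the pairs and letters, the average of $\rho$ over $(\xi,\eta)$ is therefore at least $n/\kappa$. Lemma 2.3.4 and Jensen's inequality give
$$\log_2\operatorname{rank}K_A\ge2rL^{d-1}/\kappa .$$
Finally, $|\delta A|/L^{d-1}\to2$ as $L\to\infty$. q.e.d.

These three propositions prove part (a) of the theorem. Part (b) is the following.

**Proposition 2.3.4** *Every stationary Gibbs measure $\mu$ on $E^S$ for a finite-range potential belongs to $\mathcal M_h$.*

**Proof of Proposition 2.3.4.** Group the terms of the potential so that the formal energy is $\sum_t\phi(Y_{t+C})$, where $C=\{0,\dots,r\}^d$. For each $c\in C$, fix a shortest lattice path from $c$ to $0$, and let $\ell_c$ be its length.

For each $t$ and $c$, put $W^{t,c}_0=Y_{t+c}$. Introduce new $E$-valued variables $W_1^{t,c},\dots,W^{t,c}_{\ell_c}$, stored at the subsequent sites of the path translated by $t$. Write $W^t$ for all the new variables with index $t$. The last variables $Z^t=(W^{t,c}_{\ell_c})_{c\in C}$ are all stored at $t$. Let $X_s$ consist of $Y_s$ and the new variables stored at $s$. Its state space is finite and is the same for every $s$.

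Let $\Gamma(a,b)=1_{[a=b]}+\epsilon$, and define a function on $E^C$ by
$$\psi=\Big(\bigotimes_{c\in C}\Gamma^{\ell_c}\Big)^{-1}e^{-\phi}.$$
For small $\epsilon>0$, the inverse exists and $\psi$ is strictly positive. The weights
$$w_t=\psi(Z^t)\prod_{c\in C}\prod_{j=1}^{\ell_c}\Gamma(W^{t,c}_{j-1},W_j^{t,c})$$
then satisfy $\sum_{W^t}w_t=e^{-\phi(Y_{t+C})}$. Each factor depends on $X$ at one site or at two adjacent sites. Hence the negative logarithms of the factors form a shift-invariant nearest-neighbor potential $\Psi$.

Draw $Y$ from $\mu$. Given $Y$, draw the $W^t$ independently, with laws $w_te^{\phi(Y_{t+C})}$. The resulting field $X$ is stationary, and $Y_s$ is a function of $X_s$.

To see that $X$ is Gibbs for $\Psi$, fix a finite $A$ and let $B=\{t:(t+C)\cap A\ne\emptyset\}$. The $W^t$ with $t\notin B$ are generated from $Y_{A^c}$ alone and are stored outside $A$. Given these variables and $Y_{A^c}$, the joint law of $Y_A$ and $(W^t)_{t\in B}$ is therefore proportional to $\prod_{t\in B}w_t$. Conditioning also on the remaining variables stored outside $A$ gives the conditional probabilities of $\Psi$. q.e.d.

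We turn to the four lemmas. The first is a lattice version of the Hartogs phenomenon for overdetermined systems, and the use of coprime operators follows Ehrenpreis [5]. Here the bound on supports must also be uniform in the shape of the pattern.

**Proof of Lemma 2.3.1.** Identify finitely supported real functions on $S$, under convolution, with Laurent polynomials in $z_1,\dots,z_d$. Suppose the lemma fails. Then for each $i$ there is a nonzero Laurent polynomial $p_i$, not involving $z_i$, such that $\sum_tp_i(t)\theta_tg$ is negligible. Up to a monomial, a common divisor of the $p_i$ involves none of the variables, so it is a unit.

Choose $R$ so that $[-R,R]^d$ contains the supports of the $p_i$ and the $d$ finite sets that witness negligibility. Fix a pattern $\omega$ of size $m$, and put $G(t)=g(\theta_t\omega)$. This function is summable on $S$. The convolution $f_i=p_i*G$ vanishes except within distance $R$ of the set $-\operatorname{supp}\omega$. Thus $f_i$ is a Laurent polynomial, and $p_jf_1=p_1f_j$ for all $j$.

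Divide $-\operatorname{supp}\omega$ into clusters by joining points at distance at most $4R$. Write $f_i=\sum_cf_i^c$, where $f_i^c$ is supported within $R$ of cluster $c$. The $2R$-neighborhoods of different clusters are disjoint, so
$$p_jf_1^c=p_1f_j^c\qquad\text{for all }j\text{ and }c .$$
By unique factorization, $f_1^c=p_1h^c$ for some Laurent polynomial $h^c$. Extreme exponents in each variable add under multiplication. Hence $h^c$ is supported within distance $4R(m-1)+2R\le4Rm$ of any point of cluster $c$.

The summable function $G-\sum_ch^c$ is annihilated by $p_1$. Its Fourier transform is continuous and vanishes on the dense subset of the torus where $p_1\ne0$. So $G=\sum_ch^c$.

In particular, $g(\omega)=G(0)$ vanishes unless the support of $\omega$ meets $[-4Rm,4Rm]^d$. This cube does not depend on $\omega$. Hence $g$ is negligible, a contradiction. q.e.d.

**Proof of Lemma 2.3.2.** We use a standard deletion and contraction count (compare [11]). For a finite indexed family $\mathcal V$, let $\Sigma(\mathcal V)$ be the number of subset sums. Let $I(\mathcal V)$ be the number of linearly independent subfamilies, including the empty one. If all the vectors vanish, both numbers equal one.

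Otherwise, remove a vector $v\ne0$ to obtain $\mathcal V'$, and let $\mathcal V''$ be the image of $\mathcal V'$ modulo $v$. On each line parallel to $v$ that contains subset sums of $\mathcal V'$, adding $v$ to the last of them gives a new sum. Hence
$$\Sigma(\mathcal V)\ge\Sigma(\mathcal V')+\Sigma(\mathcal V''),\qquad I(\mathcal V)=I(\mathcal V')+I(\mathcal V''),$$
and $\Sigma\ge I$ by induction.

Given $j<h$ independent vectors, each of the $n$ families has at least $h-j$ members outside their span. So there are at least $n^hh!$ ordered independent $h$-tuples, and $I\ge n^h$. q.e.d.

The next proof adapts the classical argument for the independence of exponentials of polynomials, in which one differentiates a shortest relation and eliminates a term. Ramsey's theorem provides a substitute for the derivative.

**Proof of Lemma 2.3.3.** Assume $p\ge2$, and let $k$ bound the degrees. Number the pairs $i<j$ by letters $a=1,\dots,q$. Choose patterns $\sigma_{n,a}$, for $n\geq 1$ and $1\le a\le q$, with pairwise disjoint supports, such that $\sigma_{n,a}$ separates the $a$-th pair.

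A *word* is a finitely supported map $w:\mathbb N\to\{0,\dots,q\}$. Expansions and degrees are defined for words as for patterns. Evaluate each $P_i$ at $\sum_{n:\,w_n\ne0}\sigma_{n,w_n}$. This makes the $P_i$ functions of words, still of degree at most $k$. It suffices to prove that their exponentials are independent.

Let $u$ be the word whose only nonzero letter is $a$, at position $n$. For a function $Q$ of words, put
$$Q^u(w)=Q(u+w_{>n}),\qquad\nabla_uQ=Q^u-Q(u)-Q,$$
where $w_{>n}$ is the part of $w$ after position $n$. For a nonzero word $y$ supported after $n$,
$$\widehat{\nabla_uQ}(y)=\hat Q(u+y). \tag{7}$$
Let $\mathcal G$ be the smallest additive group that contains the $P_i$ and is closed under all the $\nabla_u$. It is countable. Its members vanish at $0$ and have degree at most $k$.

The *type* of a word is the sequence of its nonzero letters. Ramsey's theorem and a diagonal argument give an infinite $I\subset\mathbb N$ with the following property. For each $Q\in\mathcal G$ there is a tail of $I$ on which the coefficients of $Q$ of any one type are either all zero or all nonzero.

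From now on, identify two functions if they agree on all words supported in some tail of $I$. The $P_i$ remain distinct, because each pair is separated at every position. Let $\deg Q$ be the greatest length of a type whose coefficients are eventually nonzero, with $\deg Q=0$ if there is none. Let $\mathcal G_j$ be the group of classes of degree at most $j$, so that $\mathcal G_0=\{0\}$.

By (7) and the choice of $I$, the following hold for each $Q\in\mathcal G$ once the position of $u$ is late enough in $I$.

(i) $\deg\nabla_uQ\le\max(\deg Q-1,0)$. If $\deg Q=0$, then also $Q(u)=0$.

(ii) Suppose $\deg Q=j\ge1$, and let the letter of $u$ be the first letter of a type of length $j$ with nonzero coefficients. If $j=1$, then $Q(u)\ne0$. If $j\ge2$, then $\deg\nabla_uQ=j-1$.

We prove by induction on $j$ that the exponentials of distinct elements of $\mathcal G_j$ are independent. The case $j=0$ is trivial. Assume the statement for $j-1$. The span $\mathcal R$ of $\{e^Q:Q\in\mathcal G_{j-1}\}$ is then the real group algebra of a torsion-free abelian group, and so is an integral domain.

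Suppose there is a nontrivial relation in $\mathcal G_j$. Collecting its terms by cosets gives
$$\sum_{c=1}^tR_c\,e^{Q_c}=0, \tag{8}$$
where $0\ne R_c\in\mathcal R$ and the $Q_c\in\mathcal G_j$ are distinct modulo $\mathcal G_{j-1}$. Choose such a relation with $t$ least. Then $t\ge2$.

Fix representatives in $\mathcal G$ for the finitely many exponents involved. For $u$ late enough in $I$, evaluating (8) at $u+w_{>n}$ gives
$$\sum_{c=1}^tR_c^u\,e^{Q_c(u)+\nabla_uQ_c}\,e^{Q_c}=0.$$
By (i), the coefficients of the $e^{Q_c}$ again lie in $\mathcal R$. Eliminate $e^{Q_1}$ between the two relations. By the minimality of $t$, every remaining coefficient vanishes. With $Q=Q_1-Q_2$, which has degree $j$, this gives
$$R_1^u\,R_2\,e^{Q(u)+\nabla_uQ}=R_1\,R_2^u. \tag{9}$$

If $j=1$, the $R_c$ are nonzero constants and $R_c^u=R_c$. Then $Q(u)=0$, contradicting (ii).

If $j\ge2$, choose a translation-invariant total order on the torsion-free abelian group $\mathcal G_{j-1}/\mathcal G_{j-2}$. For nonzero $R\in\mathcal R$, let $\operatorname{top}R$ be the largest coset containing an exponent of $R$. Since $\mathcal R$ is a domain, $\operatorname{top}$ is additive on products.

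Passing from $R_c$ to $R_c^u$ multiplies each coefficient by a positive number and replaces each exponent $T$ by $T+\nabla_uT$. By (i), this preserves the coset of each exponent and the degree of the difference of any two. Distinct exponents thus stay distinct, and $\operatorname{top}R_c^u=\operatorname{top}R_c$. Applying $\operatorname{top}$ to (9) gives $\nabla_uQ\in\mathcal G_{j-2}$, again contradicting (ii). q.e.d.

**Proof of Lemma 2.3.4.** The induction resembles the usual proof of the Sauer–Shelah lemma. Let $w(\xi)$ be the average of $2^{\rho(\xi,\eta)-n}$ over $\eta$. Write $K[\Omega]$ for the restriction of $K$ to a set $\Omega$ of rows. We show that
$$\operatorname{rank}K[\Omega]\ge\sum_{\xi\in\Omega}w(\xi). \tag{10}$$
Taking all the rows gives the lemma. The case $n=0$ is trivial.

Write $\xi=(\xi_1,\xi')$ and $\eta=(\eta_1,\eta')$. Then
$$K(\xi,\eta)=G_1(\eta_1;\xi_1,\xi')\,K_{\eta_1}(\xi',\eta'),$$
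where $K_0$ and $K_1$ have the form (6) with $n-1$ factors. Let $w_0,w_1$ be their weights, and put $\bar w=(w_0+w_1)/2$. Whether the index $1$ is regular depends only on $\xi'$. We have $w(\xi)=\bar w(\xi')$ if it is regular, and $w(\xi)=\bar w(\xi')/2$ if it is not.

Let $\Omega'$ be the set of $\xi'$ that have an extension in $\Omega$. Let $\Omega''$ consist of those $\xi'$ for which both extensions are in $\Omega$ and the index $1$ is regular. Projecting the row space of $K[\Omega]$ onto the columns with $\eta_1=0$ gives the row space of $K_0[\Omega']$. The kernel of this projection contains $(0,K_1(\xi',\cdot))$ for every $\xi'\in\Omega''$. Therefore
$$\operatorname{rank}K[\Omega]\ge\operatorname{rank}K_0[\Omega']+\operatorname{rank}K_1[\Omega''].$$

The same holds with $0$ and $1$ exchanged. Averaging the two inequalities and using the induction hypothesis, we get
$$\operatorname{rank}K[\Omega]\ge\sum_{\Omega'}\bar w+\sum_{\Omega''}\bar w .$$
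Each $\xi'$ contributes at least as much here as its extensions contribute to the right side of (10). q.e.d.

## 3 Consequences

The proof of Theorem 2.2.1(a) uses the hidden field only through a bound on rank. Such bounds survive limits, and they hold for more general ways of hiding a field.

### 3.1 Approximation and Estimation

Both the approximation theorem and the estimator of [12] let the number of hidden states tend to infinity. For targets of bounded order and infinite range this cannot be avoided, even if the hidden potentials are allowed to be arbitrarily large.

Write $\mathrm{KL}$ for relative entropy, with natural logarithms, and put
$$h(\mu_o,\mu)=\liminf_{V\uparrow S}\frac1{|V|}\,\mathrm{KL}(\mu_{o,V}\|\mu_V),$$
where $V$ runs through cubes and the subscript denotes the marginal on $V$.

**Theorem 3.1.1** *Let $\mu_o$ be a stationary Gibbs measure on $E^S$ for a shift-invariant summable potential $\Phi$ of order at most $k$, with $\kappa\log_2N<r(\Phi)\le\infty$. Then $\mu_o$ is not in the weak closure of $\mathcal H_N$. Moreover, $h(\mu_o,\mu)$ is bounded away from zero as $\mu$ ranges over the images of $N$-state nearest-neighbor Gibbs measures under single-site hiding functions.*

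**Proof.** By Propositions 2.3.1–2.3.3, there are a box $A$ and a finite $B\supset\delta A$, disjoint from $A$, with $\operatorname{rank}\mu_o^{A,B}>N^{|\delta A|}$. Matrices of rank at most $N^{|\delta A|}$ form a closed set. So $\mu_o^{A,B}$ is at total variation distance at least some $\gamma>0$ from every probability distribution in that set. By (3), this proves the first assertion.

Let $\mu$ be the image under $f$ of an $N$-state nearest-neighbor Gibbs measure $\nu$ with conditional probabilities $\pi$. We may assume that $f$ is onto, since otherwise $h(\mu_o,\mu)=\infty$. For a cube $V$, define a law on hidden configurations by
$$\lambda(x)=\mu_{o,V}(y)\,\nu_V(x\mid y),\qquad y=(f(x_t))_{t\in V}.$$
Its image under $f$ is $\mu_{o,V}$, and $\mathrm{KL}(\lambda\|\nu_V)=\mathrm{KL}(\mu_{o,V}\|\mu_V)$.

Fix a cube $\Lambda\supset A\cup B$, and pack $(1-o(1))|V|/|\Lambda|$ disjoint translates of it into $V$. Let $A_j,B_j$ be the corresponding translates of $A,B$. Under $\nu$, given the sites outside $\bigcup_jA_j$, the $X_{A_j}$ are independent with laws $\pi_{A_j}(\cdot|x_{\delta A_j})$. The chain rule and the convexity of relative entropy give
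$$\mathrm{KL}(\lambda\|\nu_V)\ge\sum_j\mathrm{KL}\big(\lambda_{A_j\cup B_j}\,\big\|\,\lambda_{B_j}\pi_{A_j}\big).$$

Apply $f$ to both arguments of a summand. The first becomes $\mu_o^{A,B}$, by stationarity. The second has rank at most $N^{|\delta A|}$, as in (3). By Pinsker's inequality each summand is at least $2\gamma^2$, so $h(\mu_o,\mu)\ge2\gamma^2/|\Lambda|$. q.e.d.

**Remarks.**

1. When $r(\Phi)=\infty$, no estimator of $\mu_o$ that uses a bounded number of hidden states can be consistent in the sense of Theorem 3.1.2 of [12].

2. The proof gives no useful estimate of $\gamma$, so it does not say how fast the error decreases with $N$.

### 3.2 Renormalization

Let $X$ be a finite-state Gibbs field with a finite-range potential. A *local block transformation* of $X$ is an $E$-valued field
$$Y_t=f(X_{bt+C},\zeta_t),$$
where $b\ge1$ is an integer, $C\subset S$ is finite, and the $\zeta_t$ are iid and independent of $X$. This includes decimation, majority rule, Kadanoff transformations and noisy observation. The field $Y$ need not be Gibbs [6]. When it is, its potential is restricted as follows.

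**Theorem 3.2.1** *Suppose that a local block transformation of a finite-state, finite-range Gibbs field is Gibbs for a shift-invariant summable potential $\Phi$. Then either $\Phi$ is equivalent to a finite-range potential, or $\Phi_V\ne0$ for sets $V$ of arbitrarily large cardinality.*

**Proof.** Let $A$ be a cube of side $L$, and let $A^*$ be the smallest box containing $bA$. Choose $R$ larger than the range of $X$ and with $C\subset[-R,R]^d$. Let $\Sigma$ be the set of sites within distance $R$ of both $A^*$ and its complement. Then $|\Sigma|=O(L^{d-1})$.

Given $X_\Sigma$, the restrictions of $X$ to $A^*\setminus\Sigma$ and to $S\setminus(A^*\cup\Sigma)$ are independent. The variable $Y_A$ is a function of the first restriction, $X_\Sigma$ and $\zeta_A$. The variable $Y_{A^c}$ is a function of the second, $X_\Sigma$ and $\zeta_{A^c}$. Thus (3) holds with $\Sigma$ in place of $\delta A$, and the law $\mu$ of $Y$ satisfies
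$$\operatorname{rk}_A(\mu)\le\exp\big(O(L^{d-1})\big).$$
If $\Phi$ has bounded order, Propositions 2.3.1 and 2.3.2 now force $r(\Phi)<\infty$. q.e.d.
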